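# A Short Proof of Universal Approximation in Dropout Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manita, Peletier, Portegies, Sanders and Senen-Cerda proved that a feed-forward network with continuous activations can be approximated by one dropout network in two modes at once: with random filters, and with the filters replaced by their expectations. We give a short proof of this theorem, for the same networks and in the same generality. The proof follows one number per layer, the expected uniform error, from the input to the output. A single variance estimate handles every layer, including the special input layer, and the deterministic mode is its case of zero variance. The argument also allows filters with values in $[0,1]$, and shows that the number of copies can be the same throughout the network.

**MSC2020:** 41A30; 68T05.

## 1. Introduction

### 1.1 Universal approximation in two modes

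A dropout network computes two functions with one set of weights. During training its edges are multiplied by random filters. For prediction the filters are usually replaced by their means. Can both functions be close to a prescribed target, even if the edges that leave the input are filtered?

The main theorem of Manita et al. (2020) says that they can. Its construction turns a given network into a tree, in which each product $Wy$ is replaced by an average of filtered copies. To see what has to be estimated, let $H^1,\dots,H^m$ be independent filter matrices, rescaled to have entries of mean one. Let $Y^1,\dots,Y^m$ be approximations of $y$. Then

$$
\frac1m\sum_{i=1}^m (W\odot H^i)Y^i-Wy
=\frac1m\sum_{i=1}^m (W\odot H^i)(Y^i-y)+\bigl(W\odot(\bar H-\mathbf 1)\bigr)y. \tag{1}
$$

Here $\odot$ is the entrywise product, $\bar H$ is the average of the $H^i$, and $\mathbf 1$ is the matrix of ones. The first term is controlled by the *average* error of the inputs, however many there are. The second does not involve the $Y^i$ and has expected size $O(m^{-1/2})$. We show that this identity and uniform continuity are enough to prove the theorem.

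### 1.2 Main result: Expectation-replacement

Theorem 4 below contains the main theorem of Manita et al. (2020, Section 4), together with the existence of the trees to which it applies. The following consequence includes their corollary for ReLU networks. We write $\|\cdot\|$ for the supremum norm on a fixed closed ball in $\mathbb R^d$.

**Corollary 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Suppose that $\sigma(0)=0$ and that $\sigma$ has one-sided derivatives at $0$ with nonzero sum. Let $\zeta:\mathbb R^d\to\mathbb R$ be continuous, $p\in[0,1)$, $q\in[1,\infty)$ and $\epsilon>0$. There is a network $\mathsf{NN}$ with two hidden $\sigma$-layers and an affine output, whose edges are dropped independently with probability $p$, such that*

$$
\mathbb P\bigl[\|\mathsf{NN}-\zeta\|>\epsilon\bigr]<\epsilon,\qquad
\mathbb E\bigl[\|\mathsf{NN}-\zeta\|^q\bigr]^{1/q}<\epsilon,\qquad
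\|\mathsf{NN}^{\rm avg}-\zeta\|<\epsilon .
$$

*Here $\mathsf{NN}^{\rm avg}$ is the same network with every filter set to $1-p$.*

### 1.3 The original proof *vs.* the present one

Our comparisons refer to the preprint of December 2020. We keep its construction and change the argument in three ways.

1. **The induction runs forward and in expectation.** The original proof grows the tree from the root, one vertex at a time. Each partial tree must tolerate all small perturbations of its inputs, and each step selects a new tolerance, failure probability and number of copies. We start from the finished tree and bound the expected error of each level by that of the level below. No partial trees occur.
2. **The input layer is two ordinary averages.** The original proof gives this layer its own argument, with successive conditioning on two families of filters. We merge the two filters along each path into one, after which (1) applies.
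3. **One estimate covers both modes.** Expectations of filters are themselves filters, of variance zero, so they obey the same recursion.

The complete proof is in Appendix A. It uses no result of the original paper.

### 1.4 Related literature

Deterministic universal approximation goes back to Cybenko (1989), among others. We use the version of Leshno et al. (1993), and only for Corollary 1. Dropout of nodes is due to Hinton et al. (2012), and dropout of edges to Wan et al. (2013). Foong et al. (2020) showed that ReLU networks with node-dropout can approximate prescribed mean and variance functions.

The closest work is Manita et al. (2020). The trees, the input layer with alternating signs, its linearization at zero, and the radii used to pass to $L^q$ are all theirs. Their estimate for a single vertex also contains a decomposition similar to (1). We know of no other proof of their theorem in its full generality.

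The ingredients of our argument are familiar from other settings. Phatak and Koren (1995) replicate units to obtain fault tolerance. Ziyin et al. (2022) average copies of a stochastic block to show that wide optimized networks have vanishing variance on the training set. Induction over layers, with an inherited error and a sampling error at each step, is standard in mean-field theory; see Nguyen and Pham (2020).

Yao (2026) gives size bounds for ReLU networks with independent edge dropout in the random mode. The merging of two consecutive filters across a ReLU unit appears there. We use it for general activations and for filter matrices with dependent entries.

### 1.5 Structure of this paper

Section 2 defines the networks. Section 3 states the main theorem and the two estimates behind it. For completeness, Section 4 treats the other theorem of Manita et al., which concerns the random mode alone. Sections 5 and 6 contain a discussion and a conclusion, and the appendices contain the proofs.

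## 2. Specification of dropout neural networks

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $\div$ for entrywise division. Activations act coordinatewise. We fix $R>0$. Functions of the input $x$, random or not, are taken to be continuous on the ball $\{|x|\le R\}\subset\mathbb R^d$, and $\|y\|=\sup_{|x|\le R}|y(x)|$.

### 2.1 Neural networks

The *base network* is $\Psi=h_L$, where

$$
h_0(x)=x,\qquad h_j=\sigma_j\bigl(W^{(j)}h_{j-1}+b^{(j)}\bigr),\quad j=1,\dots,L,
$$

and the activations $\sigma_j:\mathbb R\to\mathbb R$ are continuous.

### 2.2 Dropout-trees

Fix $\beta\in(0,1)$. A *filter* is a random matrix whose entries lie in $[0,1]$ and have mean at least $\beta$. Its entries may be dependent. The filters of Manita et al. are the $\{0,1\}$-valued ones.

**Definition 2.** A (full) *dropout-tree* $\Gamma$ is a finite rooted tree whose leaves all have distance $L-1$ from the root. The leaves form level $1$, their parents level $2$, and so on. The edge from a child $u$ to a vertex at level $j$ carries a filter $F^u$ of the shape of $W^{(j)}$. The filters entering any one vertex are independent and identically distributed. The *width* of $\Gamma$ is the least number of children of a non-leaf vertex, or $\infty$ if $L=1$.

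Suppose that functions $Y^\ell$ are given at the leaves. At a vertex $v$ of level $j\ge2$ with $m$ children $u$, put

$$
Y^v=\sigma_j\bigl(Z^v+b^{(j)}\bigr),\qquad
Z^v=\frac1m\sum_u\bigl(W^{(j)}\odot H^u\bigr)Y^u,\qquad
H^u=F^u\div\mathbb EF^u. \tag{2}
$$

We denote the function at the root by $\Phi_\Gamma[Y]$.

### 2.3 The first layer

Let $\sigma_0$ be a continuous activation with $\sigma_0(0)=0$. Assume that it has a left derivative $\sigma_-$ and a right derivative $\sigma_+$ at $0$, and that $s:=\sigma_-+\sigma_+\neq0$. We use the usual sign convention, so $\sigma_\pm=1$ for the identity. The examples and the proof in the preprint do the same, although its displayed formula for $\sigma_-$ has the opposite sign.

**Definition 3.** Let $\alpha>0$ and $N\in\mathbb N$. An *$(\alpha,N)$-precomposition* assigns to each leaf $\ell$ the function $\Xi^\ell=\sigma_1(Z^\ell+b^{(1)})$, where

$$
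Z^\ell(x)=\frac1N\sum_{i=1}^{2N}(-1)^i(V\odot F^i)\,\sigma_0\bigl((-1)^i\alpha(I\odot G^i)x\bigr),
\qquad
V_{rc}=\frac{W^{(1)}_{rc}}{\alpha s\,\mathbb EF^1_{rc}\,\mathbb EG^1_{cc}}. \tag{3}
$$

Here $I$ is the identity matrix, and $F^1,\dots,F^{2N},G^1,\dots,G^{2N}$ are independent filters belonging to $\ell$. The $F^i$ have a common law and the shape of $W^{(1)}$. The $G^i$ have a common law and shape $d\times d$. Both laws may depend on $\ell$.

The dropout network is $\mathsf{NN}=\Phi_\Gamma[\Xi]$. Replacing all its filters by their expectations gives $\mathsf{NN}^{\rm avg}$. Filters that belong to different vertices may depend on each other in any way.

## 3. Universal approximation for expectation-replacement dropout

### Global variables

We fix the base network, $R$, $\beta$, $\sigma_0$, an exponent $q\in[1,\infty)$, and a number

$$
Q>4\,\frac{|\sigma_-|+|\sigma_+|}{|s|}\ge4 .
$$

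We set $R_0=QR/\beta+1$ and choose $R_1,\dots,R_L$ successively so that

$$
|\sigma_j(z+b^{(j)})|\le R_j-1\quad\text{for all } z\in K_j:=\bigl\{z:|z|\le\beta^{-1}|W^{(j)}|R_{j-1}\bigr\}. \tag{4}
$$

The radii of Manita et al. are one such choice. By induction, $W^{(j)}h_{j-1}$ takes its values in $K_j$, and $\|h_j\|\le R_j-1$.

### 3.1 Key approximation result

The original theorem has a hypothesis on the tree. Let

$$
D_\delta=\sup_z\bigl\|\Phi_\Gamma[(h_1+z^\ell)_\ell]-\Psi\bigr\|,
$$

where $z=(z^\ell)_\ell$ ranges over the families of vectors with $|z^\ell|\le\delta$. The tree satisfies $\mathsf{ApProp}(\delta,\epsilon)$ if

$$
\mathbb P[D_\delta>\epsilon/2]<\theta:=\Bigl(\frac{\epsilon}{4R_L}\Bigr)^q .
$$

This is the condition of Manita et al. for full trees, since a tree with averaged filters and leaf functions $h_1$ computes $\Psi$.

**Theorem 4.** *Let $0<\epsilon<1$, and consider the inequalities*

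$$
\mathbb P\bigl[\|\mathsf{NN}-\Psi\|>\epsilon\bigr]<\epsilon,\qquad
\mathbb E\bigl[\|\mathsf{NN}-\Psi\|^q\bigr]^{1/q}<\epsilon,\qquad
\|\mathsf{NN}^{\rm avg}-\Psi\|<\epsilon. \tag{5}
$$

*There is an $n_0\in\mathbb N$, depending only on $\epsilon$ and the global variables, such that the following hold.*

- *(a) If $\Gamma$ has width at least $n_0$, $N\ge n_0$ and $\alpha\le1/n_0$, then (5) holds.*
- *(b) If $\Gamma$, of any width, satisfies $\mathsf{ApProp}(\delta,\epsilon)$ for some $\delta>0$, then (5) holds for all sufficiently small $\alpha$ and all sufficiently large $N$.*
- *(c) Every dropout-tree of width at least $n_0$ satisfies $\mathsf{ApProp}(1/n_0,\epsilon)$.*

Part (b) is the theorem as Manita et al. state it, and (c) replaces their inductive construction of suitable trees. Universal approximation needs only (a), which bypasses $\mathsf{ApProp}$.

### 3.2 A recursion for the expected error

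Taking expectations in (1) gives the following estimate.

**Lemma 5.** *Let $W$ be a matrix. Let $H^1,\dots,H^m$ be independent random matrices of the same shape, whose entries lie in $[0,M]$ and have mean one. Let $y$ be a deterministic function, and let $Y^1,\dots,Y^m$ be random functions that may depend on the $H^i$ in any way. Then*

$$
\mathbb E\Bigl\|\frac1m\sum_{i=1}^m(W\odot H^i)Y^i-Wy\Bigr\|
\le|W|\Bigl(M\max_i\mathbb E\|Y^i-y\|+\|y\|\sqrt{\frac{M-1}{m}}\Bigr).
$$

We measure the error at level $j$ by

$$
e_j=\max_{v\text{ at level }j}\mathbb E\|Y^v-h_j\|.
$$

The maximum stands outside the expectation. We therefore never need all the vertices of a level to be accurate at the same time.

Let $\tau(t)=\sigma_+t$ for $t\ge0$ and $\tau(t)=\sigma_-t$ for $t<0$. By the definition of the one-sided derivatives,

$$
\rho(\alpha):=\sup_{0<|t|\le\alpha R}\frac{|\sigma_0(t)-\tau(t)|}{|st|}\longrightarrow0\qquad\text{as }\alpha\downarrow0 .
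$$

Put $\kappa=0$ if all filters are constant, and $\kappa=1$ otherwise.

**Proposition 6.** *There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, depending only on the global variables, with $\omega(t)\to0$ as $t\to0$ and with the following properties.*

- *(i) If $\Gamma$ has width at least $n$ and the random leaf functions satisfy $\|Y^\ell\|\le R_1$, then $\|Y^v\|\le R_j$ at each level $j$, and*
$$
e_j\le\omega\bigl(e_{j-1}+\kappa n^{-1/2}\bigr),\qquad j=2,\dots,L.
$$
- *(ii) If $Y^\ell=\Xi^\ell$ for all leaves and $\rho(\alpha)\le1$, then $\|Y^\ell\|\le R_1$ and*
$$
e_1\le\omega\bigl(\rho(\alpha)+\kappa N^{-1/2}\bigr).
$$

Theorem 4 follows from this recursion and Markov's inequality; see Appendix A.3.

## 4. Universal approximation for random-approximation dropout

The other theorem of Manita et al. is independent of the above. For $U\subset\{1,\dots,k\}$, let $\mathbf 1_U\in\{0,1\}^k$ be its indicator vector.

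**Theorem 7.** *Let $\mathcal F$ be a seminormed space of functions on $\mathbb R^d$, and let $\Lambda:\mathbb R^k\to\mathcal F$ be any map. For each $U\subset\{1,\dots,k\}$, let $f^U$ be a random vector in $\{0,1\}^k$ with $\mathbb P[f^U=(1,\dots,1)]>0$. There are constants $a_U$ such that for every $w\in\mathbb R^k$,*

$$
\sum_Ua_U\,\mathbb E\,\Lambda(w\odot\mathbf 1_U\odot f^U)=\Lambda(w). \tag{6}
$$

*If $f^{1,U},f^{2,U},\dots$ are independent copies of $f^U$, then as $m\to\infty$,*

$$
\frac1m\sum_{i=1}^m\sum_Ua_U\,\Lambda(w\odot\mathbf 1_U\odot f^{i,U})\longrightarrow\Lambda(w) \tag{7}
$$

*in $\mathcal F$, both in probability and in $L^q$ for every $q\in[1,\infty)$.*

The original proof of this theorem is already short, and Appendix B is that argument in matrix form. The matrix form reduces the computation of the $a_U$ for independent filters to a $2\times2$ system.

## 5. Discussion

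The recursion gives more than convergence. If $\sigma_1,\dots,\sigma_L$ are locally Lipschitz, then (8) below holds with $\eta=0$ and $\omega$ can be taken linear. For trees of width at least $n$ and small $\alpha$ we then have

$$
\mathbb E\|\mathsf{NN}-\Psi\|=O\bigl(\rho(\alpha)+N^{-1/2}+n^{-1/2}\bigr),\qquad
\|\mathsf{NN}^{\rm avg}-\Psi\|=O\bigl(\rho(\alpha)\bigr).
$$

If $\sigma_0$ is the ReLU function, then $\rho\equiv0$. In that case any $\alpha$ will do, and the deterministic mode reproduces $\Psi$ exactly.

### 5.1 Limitations of our results

We have simplified the proof, but the networks remain large. A tree of width $n$ has at least $n^{L-1}$ leaves, and the weights in (3) grow like $1/\alpha$. For ReLU networks in the random mode, Yao (2026) has much finer size bounds. We also make no claim about the weights that training finds.

## 6. Conclusion

Approximation in both dropout modes follows from one estimate for a filtered average, applied once per layer. Because errors are measured in expectation, the vertices of a level can be treated all at once. Every sufficiently wide dropout-tree therefore works, whatever the dependence between its vertices.

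## References

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4):303–314, 1989.

A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *Advances in Neural Information Processing Systems*, 33, 2020.

G. E. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, and R. R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, and A. Senen-Cerda. Universal approximation in dropout neural networks. arXiv:2012.10351, 2020. Journal version: *Journal of Machine Learning Research*, 23(19):1–46, 2022.

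P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443, 2020.

D. S. Phatak and I. Koren. Complete and partial fault tolerance of feedforward neural nets. *IEEE Transactions on Neural Networks*, 6(2):446–456, 1995.

L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus. Regularization of neural networks using DropConnect. *International Conference on Machine Learning*, 1058–1066, 2013.

J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

L. Ziyin, H. Zhang, X. Meng, Y. Lu, E. Xing, and M. Ueda. Stochastic neural networks with infinite width are deterministic. arXiv:2201.12724, 2022.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 5

Since $|W\odot H^i|\le M|W|$, the first term on the right of (1) has norm at most $M|W|\,m^{-1}\sum_i\|Y^i-y\|$. The second has norm at most $|W\odot(\bar H-\mathbf 1)|\,\|y\|$.

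From $(H^i_{rc})^2\le MH^i_{rc}$ we get $\operatorname{Var}H^i_{rc}\le M-1$. The Cauchy–Schwarz inequality and independence now give

$$
\bigl(\mathbb E|W\odot(\bar H-\mathbf 1)|\bigr)^2\le\sum_{r,c}W_{rc}^2\operatorname{Var}\bar H_{rc}\le|W|^2\,\frac{M-1}{m}. \qquad\square
$$

### A.2 Proof of Proposition 6

*Choice of $\omega$.* For every $\eta>0$ there is an $A_\eta\ge0$ such that

$$
|\sigma_j(z+b^{(j)})-\sigma_j(z'+b^{(j)})|\le\eta+A_\eta|z-z'|\qquad(z,z'\in K_j,\ 1\le j\le L). \tag{8}
$$

Indeed, by uniform continuity the left side is at most $\eta$ when $|z-z'|$ is below some $\lambda>0$. For the other pairs, $A_\eta=2\max_jR_j/\lambda$ suffices by (4). Set

$$
C=2\beta^{-2}\max_j|W^{(j)}|R_{j-1},\qquad \omega(t)=\inf_{\eta>0}\,(\eta+A_\eta Ct).
$$

Then $\omega$ is nondecreasing and tends to $0$ at $0$. Let $Z$ be a random function with values in $K_j$. Taking the supremum over $x$ and then the expectation in (8) shows that

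$$
\mathbb E\|Z-W^{(j)}h_{j-1}\|\le Ct
\quad\Longrightarrow\quad
\mathbb E\|\sigma_j(Z+b^{(j)})-h_j\|\le\omega(t). \tag{9}
$$

Below we apply Lemma 5 with $M=1$ if $\kappa=0$, and with $M=\beta^{-2}$ otherwise. In both cases $M\le\beta^{-2}$ and $\sqrt{M-1}\le\kappa\beta^{-2}$.

*Proof of (i).* Suppose that $\|Y^u\|\le R_{j-1}$ at level $j-1$, and let $v$ be at level $j$. The entries of $H^u$ in (2) lie in $[0,\beta^{-1}]$. Hence $Z^v$ takes its values in $K_j$, and $\|Y^v\|\le R_j$ by (4). Lemma 5 with $y=h_{j-1}$ gives

$$
\mathbb E\|Z^v-W^{(j)}h_{j-1}\|\le C\bigl(e_{j-1}+\kappa n^{-1/2}\bigr).
$$

Now apply (9).

*Proof of (ii).* For $|t|\le R$ define

$$
u_a^\pm(t)=\pm\frac{\sigma_0(\pm at)}{as}\quad(0<a\le\alpha),\qquad u_0^\pm(t)=\pm\frac{\tau(\pm t)}{s}.
$$

Since $\sigma_0(0)=0$ and $\tau(at)=a\tau(t)$ for $a\ge0$, every $a\in[0,\alpha]$ satisfies

$$
\pm\sigma_0(\pm at)=as\,u_a^\pm(t),\qquad|u_a^\pm(t)-u_0^\pm(t)|\le\rho(\alpha)|t|. \tag{10}
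$$

Let $y^\pm(x)=(u_0^\pm(x_c))_c$. Then $\|y^\pm\|\le QR/4$. Moreover $y^++y^-=h_0$, because $\tau(t)-\tau(-t)=st$.

Fix a leaf $\ell$. With the sign $+$ for even $i$ and $-$ for odd $i$, put

$$
H^i_{rc}=\frac{F^i_{rc}\,G^i_{cc}}{\mathbb EF^i_{rc}\,\mathbb EG^i_{cc}},\qquad
Y^i_c(x)=u^\pm_{\alpha G^i_{cc}}(x_c).
$$

The $H^i$ are independent, and their entries lie in $[0,\beta^{-2}]$ and have mean one. The identity in (10), with $a=\alpha G^i_{cc}$, turns (3) into

$$
Z^\ell=\frac1N\sum_{i\text{ even}}\bigl(W^{(1)}\odot H^i\bigr)Y^i+\frac1N\sum_{i\text{ odd}}\bigl(W^{(1)}\odot H^i\bigr)Y^i .
$$

The inequality in (10) gives $\|Y^i-y^\pm\|\le R\rho(\alpha)\le R$, and so $\|Y^i\|\le QR/2$. Thus $\|Z^\ell\|\le\beta^{-2}|W^{(1)}|QR$. It follows that $Z^\ell$ takes its values in $K_1$, and $\|\Xi^\ell\|\le R_1$ by (4).

Apply Lemma 5 to the two averages, with $y=y^+$ and $y=y^-$, and add the results:

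$$
\mathbb E\|Z^\ell-W^{(1)}h_0\|\le2\beta^{-2}|W^{(1)}|\Bigl(R\rho(\alpha)+\frac{QR}{4}\kappa N^{-1/2}\Bigr)\le C\bigl(\rho(\alpha)+\kappa N^{-1/2}\bigr).
$$

Now apply (9). $\square$

### A.3 Proof of Theorem 4

Throughout, $\alpha$ is so small that $\rho(\alpha)\le1$.

The network $\mathsf{NN}^{\rm avg}$ is an instance of Definitions 2 and 3 with constant filters. Proposition 6 with $\kappa=0$ bounds its error by the $L$-fold iterate of $\omega$ at $\rho(\alpha)$. This proves the third inequality in (5) for small $\alpha$, uniformly in $\Gamma$ and $N$.

Let $X=\|\mathsf{NN}-\Psi\|$. By Proposition 6, $X\le2R_L$. For the first two inequalities it is enough to show that

$$
\mathbb P[X>\epsilon/2]<\theta. \tag{11}
$$

Indeed, $\theta<\epsilon$, and (11) gives $\mathbb EX^q<(\epsilon/2)^q+(2R_L)^q\theta=2(\epsilon/2)^q\le\epsilon^q$.

*Proof of (a).* Let $\Gamma$ have width at least $n$. Proposition 6 bounds $\mathbb EX=e_L$ by a quantity that depends only on $\alpha,N,n$ and the global variables. This quantity tends to $0$ as $\max(\alpha,1/N,1/n)\to0$. Markov's inequality yields (11).

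*Proof of (b).* If $\|\Xi^\ell-h_1\|\le\delta$ at every leaf, then $X\le D_\delta$: for a given $x$, take $z^\ell=\Xi^\ell(x)-h_1(x)$. Hence, by Markov's inequality,

$$
\mathbb P[X>\epsilon/2]\le\mathbb P[D_\delta>\epsilon/2]+\#\mathrm{leaves}(\Gamma)\,\frac{e_1}{\delta}.
$$

The first term is a fixed number below $\theta$. The second tends to $0$ as $\max(\alpha,1/N)\to0$, by Proposition 6(ii). This yields (11).

*Proof of (c).* Let $\Gamma$ have width at least $n$, and let $\delta=1/n$. Fix a dense sequence among the families $z$ that define $D_\delta$. Choose its first member for which the error exceeds $\epsilon/2$, and choose $z=0$ if there is none. With this random $z$, put $Y^\ell=h_1+z^\ell$. By continuity in $z$ and Markov's inequality,

$$
\mathbb P[D_\delta>\epsilon/2]=\mathbb P\bigl[\|\Phi_\Gamma[Y]-\Psi\|>\epsilon/2\bigr]\le2e_L/\epsilon .
$$

Here $\|Y^\ell\|\le R_1$ and $e_1\le1/n$. By Proposition 6(i), the right side is below $\theta$ for all large $n$, uniformly in $\Gamma$. $\square$

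### A.4 Proof of Corollary 1

Leshno et al. (1993, Theorem 1) show that, for continuous nonpolynomial $\sigma$, the linear span of the functions $x\mapsto\sigma(w\cdot x+b)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^d$. So there is a base network with $L=2$, $\sigma_1=\sigma$ and $\sigma_2=\mathrm{id}$ such that $\|\Psi-\zeta\|<\epsilon/2$. We may assume that $\epsilon<1$.

Take $\sigma_0=\sigma$ and $\beta=(1-p)/2$, and let all filter entries be independent Bernoulli variables with mean $1-p$. Then $\mathsf{NN}$ is a network of the required kind. Its first hidden layer has one unit for each triple $(\ell,i,c)$ in (3), and its second has one unit for each coordinate of each $\Xi^\ell$. Connections that do not occur in (2) or (3) receive weight zero. Theorem 4(a), applied with $\epsilon/2$, and the triangle inequality complete the proof. $\square$

## Appendix B. Proofs of Section 4

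### B.1 Proof of Theorem 7

Let $T$ be the matrix, indexed by subsets of $\{1,\dots,k\}$, with entries

$$
T_{US}=\mathbb P[\mathbf 1_U\odot f^U=\mathbf 1_S].
$$

We have $T_{US}=0$ unless $S\subset U$, and $T_{UU}>0$. So $T$ is triangular when the subsets are ordered by size, and it is invertible. Choose the row vector $a$ so that $(aT)_S$ is $1$ for the full set and $0$ otherwise. With $\psi_S=\Lambda(w\odot\mathbf 1_S)$, the left side of (6) equals $\sum_S(aT)_S\psi_S=\Lambda(w)$.

The left side of (7) equals $\sum_S(aT^{(m)})_S\psi_S$, where $T^{(m)}_{US}$ is the fraction of indices $i\le m$ with $\mathbf 1_U\odot f^{i,U}=\mathbf 1_S$. Its distance from $\Lambda(w)$ is at most

$$
\sum_S\bigl|\bigl(a(T^{(m)}-T)\bigr)_S\bigr|\,\|\psi_S\|_{\mathcal F}.
$$

This sum is uniformly bounded, and it tends to $0$ almost surely by the scalar law of large numbers. It therefore tends to $0$ in probability and in every $L^q$. $\square$

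### B.2 Explicit coefficients

Suppose that each $f^U$ consists of the same independent blocks, where block $i$ is dropped as a whole with probability $p_i<1$. Restrict $U$ and $S$ to unions of blocks. Then $T$ is a tensor product, and hence so is $a$:

$$
T=\bigotimes_i\begin{pmatrix}1&0\\p_i&1-p_i\end{pmatrix},\qquad
a=\bigotimes_i\Bigl(-\frac{p_i}{1-p_i},\ \frac1{1-p_i}\Bigr).
$$

These are the coefficients found by Manita et al. (2020).
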